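# Tapered Smoothing and the Dimension Scaling of Hamiltonian Monte Carlo on ReLU Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hamiltonian trajectory usually meets a ReLU boundary between two force evaluations. The position of the crossing within that step leaves a first-order energy error. On $d$ independent blocks, this raises the cost of Hamiltonian Monte Carlo (HMC) from the smooth-target value $d^{1/4}$ to $d^{1/2}$. We recover the smooth exponent without locating any crossing. The activation is smoothed with a width that grows from nearly zero and shrinks again within each proposal, and the step size follows the width. A Metropolis test keeps the unsmoothed target exactly invariant. For ReLU networks of any depth, any positive friction, and every $\kappa>0$, $O(d^{1/4+\kappa})$ gradient evaluations give a proposal of fixed duration whose acceptance probability tends to one. Without friction, $O(d^{2/7+\kappa})$ evaluations suffice. On the Laplace target, a fixed splitting formula of any order needs $\Omega(d^{1/2})$ evaluations with the exact gradient and $\Omega(d^{1/3})$ with a constant smoothing width.

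## 1 Introduction

Suppose a Bayesian network is sampled by HMC, and its smooth activation is replaced by ReLU. Must the sampler now take many more steps to keep its proposals accepted? The same issue arises for Laplace priors, hinge losses, and quantile regression. We study it in the standard scaling model. The target consists of $d$ independent copies of one posterior, the chain is at equilibrium, and one Metropolis test accepts or rejects all blocks together. Cost is the number of full gradients needed for a trajectory of fixed duration.

For smooth blocks, leapfrog HMC needs order $d^{1/4}$ steps (Beskos et al., 2013). Dinh, Ho, and Nguyen (2024) showed that a ReLU crossing causes a first-order error, and derived the scaling $d^{1/2}$. Stopping at every boundary avoids this error, but a trajectory has order $d$ crossings. This leaves open whether an exact sampler can reach the smooth exponent using only full gradients on a prescribed time grid.

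The scalar example in Section 2 shows the obstacle. Its energy error is a sawtooth function of the fractional crossing time. Li, Zhou, and Yan (2026) analyzed this rounding effect for gradient descent. The discrete map is smooth while the crossing index stays fixed, and its derivative there omits the motion of the crossing. Jumps between indices supply the missing part. They also showed, in a scalar layer, that smoothing removes the phase dependence when the step is small relative to the width.

We use both observations for sampling. The first gives a lower bound that is independent of the order of the integrator. The second suggests smoothing, but a smoothed force conserves the wrong energy. We therefore change the width during the trajectory. The resulting error is the product of two small quantities, the rate of change of the width and the time spent near a boundary.

Theorem 2 bounds the rejection probability of this method, and Corollary 3 gives the exponents $1/4$ and $2/7$. Proposition 4 gives the lower bounds $1/2$ and $1/3$ for the untapered methods. All proofs are in the appendices.

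## 2 From crossing phases to an acceptance probability

**One crossing leaves a first-order error.** Take the potential $U(q)=|q|$ and one leapfrog step of size $h$ from $(q,p)$ with $q<0$. The first half-kick gives the velocity $u=p+h/2$. Suppose $q=-\phi hu$ with $0<\phi<1$, so the boundary is reached at fraction $\phi$ of the step. The second half-kick restores the momentum $p$, and the energy changes by

$$(1-2\phi)\,hu .$$

Steps that stay on one side conserve energy exactly. Thus the crossing phase $\phi$ determines the whole error.

**ReLU targets.** Write $\sigma(z)=\max(z,0)$. One block has density $\pi\propto e^{-U}$ on $\mathbb R^m$, under the following assumptions.

- **(A1)** $U(q)=F(q,\sigma(z_1),\dots,\sigma(z_n))$, where $z_i=P_i(q,\sigma(z_1),\dots,\sigma(z_{i-1}))$. Each $P_i$ is a polynomial. The function $F$ is smooth, and each of its derivatives grows at most polynomially.
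- **(A2)** For a mask $\alpha\in\{0,1\}^n$, let $z_i^\alpha(q)$ be the polynomial obtained by replacing every $\sigma(z_j)$ with $\alpha_jz_j$. Each $z_i^\alpha$ has a coordinate in which its partial derivative is a nonzero constant.
- **(A3)** $U(q)\ge c|q|-C$ for some $c,C>0$.

These conditions cover feedforward ReLU networks of any depth with trainable biases, on any finite sample, with squared or cross-entropy loss and a Gaussian or Laplace prior. In (A2), the coordinate for a network unit is its own bias. Lasso, hinge, and quantile regression with these priors are also covered. We assume neither convexity nor transversality of the crossings.

The full target is $\pi^{\otimes d}$, whose potential is the sum of the $d$ block potentials.

**Symmetric proposals.** A *drift* is a map $q\mapsto q+ap$. A *kick* is a map $p\mapsto p-b\,g(q)$, where $g$ is the gradient of the potential or of a substitute. A *step* is a palindromic composition of drifts and kicks.

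Given $q_1$, draw independent standard Gaussian vectors $p_1,\xi_1,\dots,\xi_{N-1}$. Alternate $N$ steps with $N-1$ partial momentum refreshments:

$$(q_{k+1},p_k^+)=V_k(q_k,p_k),\qquad p_{k+1}=\rho_kp_k^++s_k\xi_k,\qquad s_k=\sqrt{1-\rho_k^2}.$$

We require $V_k=V_{N+1-k}$ and $\rho_k=\rho_{N-k}\in[0,1]$. Accept $q_{N+1}$ with probability $\min(1,e^{-\Delta})$, where

$$\Delta=U(q_{N+1})-U(q_1)+\frac12\sum_{k=1}^N\bigl(|p_k^+|^2-|p_k|^2\bigr).\tag{1}$$

If every $\rho_k=1$, this is the usual HMC test. For $\pi^{\otimes d}$, the statistic is the sum of $d$ independent copies of (1).

Let $A_d$ be the mean acceptance probability when the chain starts from $\pi^{\otimes d}$. For one block with $q_1\sim\pi$, put

$$\mathcal D=\mathbb E\bigl(1-e^{-\Delta/2}\bigr)^2 .$$

**Lemma 1 (Exactness and reduction to one block).** *The Metropolis chain is reversible with respect to $\pi^{\otimes d}$. Moreover,*

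$$1-\sqrt{d\,\mathcal D}\le A_d\le e^{-d\mathcal D/2},\qquad \tfrac17\,\mathbb E\min(1,\Delta^2)\le\mathcal D\le2\,\mathbb E\min(1,\Delta^2).$$

This is a standard consequence of time reversal. Appendix A includes a proof.

## 3 Which force should the integrator use?

Fix a smooth convex function $\psi$ that equals $\sigma$ outside $(-1,1)$. Let $U_\tau$ be the potential obtained by replacing every $\sigma$ with $\sigma_\tau(z)=\tau\psi(z/\tau)$, and set $U_0=U$. Its gradient costs one backpropagation pass. The *boundary layer* is

$$S(w)=\{q:\min_{i,\alpha}|z_i^\alpha(q)|\le w\}.$$

It appears only in the analysis. The three estimates below are motivation for the results of Sections 4 and 5.

**The exact force.** A crossing occurs with constant probability and leaves an error of order $1/N$. This suggests $\mathcal D\asymp N^{-2}$.

**A constant width.** The grid resolves a layer only if its width $\tau$ is at least of order $1/N$. Even exact integration then leaves the error

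$$(U-U_\tau)(q_{N+1})-(U-U_\tau)(q_1).$$

An endpoint lies in the layer with probability of order $\tau$, and then contributes an error of order $\tau$. This suggests $\mathcal D\asymp N^{-3}$.

**A tapered width.** Let the width be nearly zero at both endpoints and reach $\lambda$ in the middle, changing at speed $O(\lambda)$. The endpoint error disappears. A change of width alters the energy only while the state is in the layer, which typically lasts a time of order $\lambda$. The error is then of order $\lambda^2$. Steps must shrink with the width, but geometric grading costs only a logarithmic factor.

| Force | Friction | Gradient evaluations | Result |
|---|---|---|---|
| Exact | any fixed value | $\Omega(d^{1/2})$ for Laplace blocks | Proposition 4 |
| Constant width | any fixed value | $\Omega(d^{1/3})$ for Laplace blocks | Proposition 4 |
| Tapered width | zero | $O(d^{2/7+\kappa})$ under (A1)–(A3) | Corollary 3 |
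| Tapered width | positive | $O(d^{1/4+\kappa})$ under (A1)–(A3) | Corollary 3 |

## 4 Tapering the width along the trajectory

Fix a duration $T>0$, a friction $\gamma\ge0$, and $0<\delta<1/2$. For $N\ge2$, put $\lambda=N^{-1+\delta}$ and

$$w_k=N^{-|2k-N-1|/(N-1)},\qquad \tau_k=\lambda w_k,\qquad \varepsilon_k=\frac{T\,w_k}{\sum_{l=1}^Nw_l},\qquad \rho_k=e^{-\gamma(\varepsilon_k+\varepsilon_{k+1})/2}.\tag{2}$$

Let $M=\lceil1/\delta\rceil$. Write $c_1<\dots<c_M$ and $b_1,\dots,b_M$ for the Gauss–Legendre nodes and weights on $[0,1]$. This rule is symmetric, has positive weights, and integrates polynomials of degree at most $2M-1$ exactly.

With $c_0=0$, the step $V_k$ performs

$$q\leftarrow q+(c_i-c_{i-1})\varepsilon_kp,\qquad p\leftarrow p-b_i\varepsilon_k\nabla U_{\tau_k}(q),\qquad i=1,\dots,M,\tag{3}$$

followed by $q\leftarrow q+(1-c_M)\varepsilon_kp$.

This is a symmetric proposal, so it preserves the unsmoothed target. It uses $MN$ gradients and evaluates $U$ only at the endpoints. The schedule does not depend on the state, and the algorithm never uses the division into blocks.

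**Theorem 2 (Acceptance under tapered smoothing).** *Assume (A1)–(A3). There are constants $C,N_0$, depending only on the block potential and $\psi,T,\gamma,\delta$, such that for all $N\ge N_0$ and $d\ge1$,*

$$1-A_d\le\begin{cases}C\sqrt d\;N^{-2+3\delta},&\gamma>0,\\[2pt] C\sqrt d\;N^{-7/4+2\delta},&\gamma=0.\end{cases}$$

*For a single block, $1-A_1\le CN^{-2+3\delta}$ in both cases.*

**Corollary 3 (Cost of a move of fixed size).** *For every $\kappa>0$, suitable choices of $\delta$ and $N$ give $A_d\to1$ with $O(d^{1/4+\kappa})$ gradient evaluations if $\gamma>0$, and with $O(d^{2/7+\kappa})$ if $\gamma=0$. There is $T_0>0$, independent of $d$, such that for $T\le T_0$ and large $d$ the expected squared jump of the chain is at least $dT^2/64$.*

**From energy error to occupation time.** Define the time spent in the layer by

$$L=\sum_{k=1}^N\varepsilon_k\mathbf 1\{q_k\in S(2\lambda)\}.$$

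Appendix B proves that, outside a negligible event, $|\Delta|\le\lambda^2+\lambda L$ up to logarithmic factors. The bound holds path by path. It includes grazing, repeated, and simultaneous crossings. It remains to estimate $\mathbb EL^2$.

**Why friction matters.** Without friction, a slow trajectory can oscillate inside a convex kink for the whole proposal. Such states have normal position $O(\lambda)$ and normal speed $O(\sqrt\lambda)$, so they have mass of order $\lambda^{3/2}$. Appendix C proves the corresponding upper bound on $\mathbb EL^2$.

With friction, a change of measure absorbs the force into the momentum noise. This uses the size of the force but none of its derivatives, so it is uniform in the width. The second moment of $L$ is then nearly as small as for free motion, where it is about $\lambda^2$.

## 5 Scalar lower bounds

Take $m=1$ and $U(q)=|q|=\sigma(q)+\sigma(-q)$. A *fixed splitting formula* is a palindromic list of drift and kick coefficients, each kind summing to one. The coefficients are independent of $N$ and may be negative. This includes leapfrog and its symmetric compositions of every order.

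**Proposition 4 (Limits of untapered methods).** *Fix $T>0$, $\gamma\ge0$, and a splitting formula. Repeat it $N$ times with step size $T/N$, gradient $U_\tau'$, and $\rho_k=e^{-\gamma T/N}$. There is $c>0$ such that, for all sufficiently large $N$ and all $d$:*

1. *If $\tau=0$, then $A_d\le\exp(-cd/N^2)$.*
2. *For every $\tau\in[0,1]$, possibly depending on $N$ and $d$, $A_d\le\exp(-cd/N^3)$.*

*The first bound also holds for the method (2)–(3) when all its widths are set to zero.*

For the first part, the sign sequence of the kicks divides an interval of starting points into $O(N)$ cells. The energy error has slope exactly $2$ on each cell, whatever the coefficients. For the second part, a resolved trajectory depends smoothly on its start. It therefore cannot cancel the corner of $U(q_1)$ in (1).

## 6 Related work

**Scaling of Metropolis samplers.** Beskos et al. (2013) established the $d^{1/4}$ law for leapfrog HMC on smooth independent blocks. Dobson, Sanz-Serna, and Zygalakis (2026) give a recent Hamiltonian treatment of optimal scaling. For the Laplace target, Crucinio et al. (2025) obtain the cost $d^{2/3}$ for Moreau–Yosida Langevin proposals. The closest result is the $d^{1/2}$ analysis of Dinh et al. (2024). The first part of Proposition 4 extends their obstruction beyond leapfrog. We know of no earlier exponent below $1/2$ for ReLU blocks in this model.

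**Nonsmooth Hamiltonian trajectories.** Pakman and Paninski (2014) and Afshar and Domke (2015) compute boundary hits. Nishimura, Dunson, and Lu (2020) use coordinatewise updates. Chaari et al. (2016) and Dinh et al. (2017) use proximal or smoothed forces with a Metropolis correction. Stewart and Anitescu (2010) showed that discretizing a discontinuous field can give wrong sensitivities. Our use of crossing cells and of the ratio of step size to width comes from Li et al. (2026), who do not consider sampling.

**Ingredients of the method.** Changing a potential and changing it back within one move is the idea of tempered transitions (Neal, 1996) and nonequilibrium candidate Monte Carlo (Nilmeier et al., 2011). Testing a whole Langevin trajectory with (1) follows Riou-Durand and Vogrinc (2022). Kicks at Gaussian nodes appear in McLachlan (1995). Identity (4) below is a fluctuation relation (Crooks, 1999). Removing an irregular drift by a change of measure is standard in the numerical analysis of stochastic equations (Dareiotis, Gerencsér, and Lê, 2023). Our contribution is the joint schedule of widths and steps, its error analysis, and the resulting separation of exponents.

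## 7 Discussion and limitations

ReLU boundaries do not force a larger dimension exponent than leapfrog has on smooth targets. Our bound approaches that exponent arbitrarily closely, and it uses friction. For deterministic trajectories we prove only $2/7$. We do not claim that either exponent is optimal among all samplers.

Like the results they improve, our bounds concern equilibrium acceptance and jump size on independent blocks. They are not mixing-time bounds. The constants depend on the network inside a block and may deteriorate as $\delta\to0$. A single network of growing width would require control of correlations between different boundaries. We report no experiments.

## Guide to the appendix

| Question | Location |
|---|---|
| Why is the sampler exact? | Appendix A |
| How large is the energy error on one path? | Appendix B |
| How long does a path stay near a boundary? | Appendix C |
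| How do the upper bounds follow? | Appendix D |
| Why are untapered methods slower? | Appendix E |

## A Time reversal and acceptance

**Proof of Lemma 1.** The vector $(q_1,p_1,\xi_1,\dots,\xi_{N-1})$ has density proportional to $e^{-\mathcal E}$, where

$$\mathcal E(q,p,\xi)=U(q)+\tfrac12|p|^2+\tfrac12\sum_k|\xi_k|^2 .$$

Represent the $k$th refreshment by the orthogonal involution

$$O_k:(p,\xi_k)\mapsto(\rho_kp+s_k\xi_k,\;s_kp-\rho_k\xi_k).$$

Drifts and kicks are shears, so $\Phi=V_NO_{N-1}\cdots O_1V_1$ preserves volume. Each $O_k$ preserves $\mathcal E$, and hence $\Delta=\mathcal E\circ\Phi-\mathcal E$.

Let $J$ negate $p$ and every $\xi_k$, and reverse the order of the $\xi_k$. Since the steps are palindromic, $JV_kJ=V_k^{-1}$. Also $JO_kJ=O_{N-k}$. The symmetry of the schedule now gives $J\Phi J=\Phi^{-1}$.

Thus $J\Phi$ is a volume-preserving involution. It exchanges the two endpoint positions and preserves $\min(e^{-\mathcal E},e^{-\mathcal E\circ\Phi})$. This proves detailed balance, and the same argument applies to $d$ blocks.

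The involution reverses the sign of $\Delta$. Changing variables gives, for every nonnegative measurable $f$,

$$\mathbb Ef(-\Delta)=\mathbb E\bigl[e^{-\Delta}f(\Delta)\bigr].\tag{4}$$

In particular, $\mathbb Ee^{-\Delta}=1$ and $\mathbb Ee^{-\Delta/2}=1-\mathcal D/2$.

Let $X$ be a product of $d$ independent copies of $e^{-\Delta}$. Then $\mathbb EX=1$ and $\theta:=\mathbb E\sqrt X=(1-\mathcal D/2)^d$. The inequality $\min(1,X)\le\sqrt X$ gives $A_d\le\theta\le e^{-d\mathcal D/2}$. By Cauchy–Schwarz,

$$1-A_d=\tfrac12\mathbb E|1-X|\le\tfrac12\sqrt{(2-2\theta)(2+2\theta)}=\sqrt{1-\theta^2}\le\sqrt{d\,\mathcal D}.$$

Taking $f(x)=(1-e^{x/2})^2\mathbf 1\{x>0\}$ in (4) shows that

$$\mathcal D=2\,\mathbb E\bigl[(1-e^{-\Delta/2})^2;\ \Delta>0\bigr]\le2\,\mathbb E\min(1,\Delta^2).$$

The lower bound follows from $|1-e^{-x/2}|\ge(1-e^{-1/2})\min(1,|x|)$. ∎

## B A pathwise energy bound

Appendices B–D concern the method (2)–(3), with $N$ sufficiently large. The notation $\widetilde O$ hides constants and fixed powers of $\log N$ that depend only on the data listed in Theorem 2. Put

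$$R=(\log N)^2,\qquad G_k=\{|q_j|,|p_j|\le R\text{ for all }j\le k\},\qquad G=G_N,$$

and let $G_0$ be the sure event.

Consecutive weights $w_k$ have ratio $1+O(N^{-1}\log N)$, and summing the geometric series gives $\sum_kw_k\asymp N/\log N$. Therefore

$$\max_k\varepsilon_k=\widetilde O(N^{-1}),\qquad \frac{\varepsilon_k}{\tau_k}=\widetilde O(N^{-\delta}),\qquad |\tau_k-\tau_{k-1}|=O(\lambda\varepsilon_k),\qquad \tau_1=\tau_N\le\lambda^2.\tag{5}$$

Also $\tau_k\le\lambda$, and adjacent step sizes differ by a factor of at most two. We will often use that $\widetilde O(N^{-1})=o(\lambda)$.

**Lemma 5 (Derivatives of the smoothed potential).** *There are $C,K$ such that, for $0<\tau\le1$ and $1\le j\le2M+1$,*

$$\|D^jU_\tau(q)\|\le C(1+|q|)^K\tau^{1-j},\qquad |\partial_\tau U_\tau(q)|\le C(1+|q|)^K .$$

*If $q\notin S(\lambda)$ and $\tau\le\lambda$, then $U_\tau=U$ near $q$ and $\|D^2U_\tau(q)\|\le C(1+|q|)^K$.*

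*Proof.* We have $|\sigma_\tau(z)|\le|z|+C$ and $|\sigma_\tau^{(r)}|\le C\tau^{1-r}$ for $1\le r\le2M+1$. Induct over the gates, omitting polynomial factors in $|q|$.

A term in the $j$th derivative of a composition contains an outer derivative of some order $r\ge1$ and $r$ inner derivatives whose orders sum to $j$. The inner factors contribute $\tau^{r-j}$. The outer factor is at most $\tau^{1-r}$, whether it comes from $\sigma_\tau$, $P_i$, or $F$. This proves the first bound.

The function $\partial_\tau\sigma_\tau(z)=\psi(u)-u\psi'(u)$, with $u=z/\tau$, is bounded. The chain rule gives the second bound.

Outside the closed set $S(\lambda)$, induction over the gates shows that each preactivation is unchanged by smoothing and has modulus greater than $\lambda$. Locally, $U_\tau$ is then one of the finitely many smooth functions obtained by fixing the mask. ∎

Since $U_\tau\to U$ as $\tau\to0$, the lemma also gives $|U_\tau-U|=\widetilde O(\tau)$ on $\{|q|\le R+1\}$.

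**Lemma 6 (Error of one step).** *If $|q_k|,|p_k|\le R$, then*

$$q_{k+1}=q_k+\varepsilon_kp_k+\widetilde O(\varepsilon_k^2),\qquad p_k^+=p_k+\widetilde O(\varepsilon_k).\tag{6}$$

*The change $e_k$ in $U_{\tau_k}(q)+|p|^2/2$ during $V_k$ satisfies*

$$|e_k|=\widetilde O\Bigl(\varepsilon_k\bigl[\lambda^2+\lambda\mathbf 1\{q_k\in S(2\lambda)\}\bigr]\Bigr).$$

*Proof.* Drop the index $k$. Let $g_i$ be the gradient used in kick $i$. Induction over the kicks shows that $g_i=\widetilde O(1)$ and that kick $i$ occurs at $q+c_i\varepsilon p+\widetilde O(\varepsilon^2)$. The output is

$$p^+=p-\varepsilon\sum_ib_ig_i,\qquad q^+=q+\varepsilon p-\varepsilon^2\sum_ib_i(1-c_i)g_i,$$

which proves (6).

All these positions and the segment from $q$ to $q+\varepsilon p$ lie in a ball of radius $\widetilde O(\varepsilon)$ about $q$. Let $\Lambda$ bound $\|D^2U_\tau\|$ on that ball, and put $g=\nabla U_\tau(q)$. Since $\sum b_i=1$ and $\sum b_i(1-c_i)=1/2$,

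$$\begin{aligned}\tfrac12|p^+|^2-\tfrac12|p|^2&=-\varepsilon\sum_ib_i\,p\cdot\nabla U_\tau(q+c_i\varepsilon p)+\tfrac12\varepsilon^2|g|^2+\widetilde O(\Lambda\varepsilon^3),\\ U_\tau(q^+)&=U_\tau(q+\varepsilon p)-\tfrac12\varepsilon^2|g|^2+\widetilde O(\Lambda\varepsilon^3).\end{aligned}$$

With $f(t)=U_\tau(q+t\varepsilon p)$, it follows that

$$e=\int_0^1f'(t)\,dt-\sum_ib_if'(c_i)+\widetilde O(\Lambda\varepsilon^3).$$

The quadrature error is $O(\sup|f^{(2M+1)}|)=\widetilde O(\varepsilon(\varepsilon/\tau)^{2M})$. By (5) and $M\delta\ge1$, this is $\widetilde O(\varepsilon\lambda^2)$.

In all cases we may take $\Lambda=\widetilde O(1/\tau)$, which gives $\Lambda\varepsilon^3=\widetilde O(\varepsilon\lambda)$. If $q\notin S(2\lambda)$, the ball avoids $S(\lambda)$, because each $z_i^\alpha$ is $\widetilde O(1)$-Lipschitz there. Then we may take $\Lambda=\widetilde O(1)$, and $\Lambda\varepsilon^3=\widetilde O(\varepsilon\lambda^2)$. ∎

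**Lemma 7 (Total error and intermediate laws).** *On $G$,*

$$|\Delta|=\widetilde O(\lambda^2+\lambda L).\tag{7}$$

*Let $\mu=\pi\otimes\mathcal N(0,I_m)$. For every $k\le N$ and every Borel set $E$,*

$$\mathbb P\bigl(G_{k-1},\ (q_k,p_k)\in E\bigr)\le3\mu(E).\tag{8}$$

*Finally, $\mathbb P(G^c)=O(N^{-10})$.*

*Proof.* Telescoping gives

$$\Delta=\sum_{k=1}^Ne_k+\sum_{k=2}^N(U_{\tau_k}-U_{\tau_{k-1}})(q_k)+(U_{\tau_1}-U)(q_1)+(U-U_{\tau_N})(q_{N+1}).$$

Lemma 6 bounds the first sum. By Lemma 5 and (5), a term of the second sum is $\widetilde O(\lambda\varepsilon_k)$ and vanishes unless $q_k\in S(\lambda)$. The endpoint terms are $\widetilde O(\lambda^2)$. This proves (7).

The case $k=1$ of (8) is immediate. For $k\ge2$, let $\Phi_k=O_{k-1}V_{k-1}\cdots O_1V_1$. On $G_{k-1}$, the same decomposition gives

$$\mathcal E\circ\Phi_k-\mathcal E=\widetilde O(\lambda)\le1,$$

because the occupation time is at most $T$ and the last endpoint term is now $\widetilde O(\lambda)$. Thus $e^{-\mathcal E}\le3e^{-\mathcal E\circ\Phi_k}$ on this event. The volume-preserving substitution $\Phi_k$ proves (8).

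By (A3), $\mu(|q|>R\text{ or }|p|>R)\le Ce^{-cR}$. Apply (8) at the first index that violates the bounds defining $G$. Summing over that index gives $\mathbb P(G^c)\le CNe^{-cR}$. ∎

## C Occupation of the boundary layer

For $a\in\mathbb R^m$ and $t,w>0$, integration in the coordinate supplied by (A2) gives

$$\operatorname{Leb}\{x:|x|\le R,\ a+tx\in S(w)\}\le CR^{m-1}w/t.\tag{9}$$

The measure $\mu$ has a bounded density by (A3). Hence (8) and (9) imply

$$\mathbb P\bigl(G,\ q_k\in S(2\lambda)\bigr)=\widetilde O(\lambda),\qquad \mathbb E[L;G]=\widetilde O(\lambda).\tag{10}$$

Write $t_k=\sum_{j<k}\varepsilon_j$.

### C.1 Positive friction

**Lemma 8.** *If $\gamma>0$, then $\mathbb E[L^2;G]=\widetilde O(\lambda^{2-2\delta})$.*

*Proof.* Let $\mathcal F_j$ be generated by $q_1,p_1,\xi_1,\dots,\xi_{j-1}$. The vector

$$\beta_j=(\rho_jp_j^+-p_j)\mathbf 1_{G_j}$$

is $\mathcal F_j$-measurable. It is $\widetilde O(\varepsilon_j)$ by (6). Since $s_j^2\ge c\varepsilon_j$, the vector $u_j=\beta_j/s_j$ satisfies $|u_j|^2\le B\varepsilon_j$ for a deterministic $1\le B=\widetilde O(1)$.

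*A change of measure.* Fix $k<l\le N$ with $t:=t_l-t_k\le1/B$. Put $\widetilde\xi_j=\xi_j+u_j$ and define

$$\frac{d\mathbb Q}{d\mathbb P}=\exp\Bigl(-\sum_{j=k}^{l-1}u_j\cdot\xi_j-\frac12\sum_{j=k}^{l-1}|u_j|^2\Bigr).$$

Successive Gaussian integration shows that $\mathbb Q$ is a probability measure that agrees with $\mathbb P$ on $\mathcal F_k$. Under $\mathbb Q$, the vectors $\widetilde\xi_k,\dots,\widetilde\xi_{l-1}$ are independent standard Gaussians, independent of $\mathcal F_k$.

The inverse density is $Z=\exp(\sum u_j\cdot\widetilde\xi_j-\frac12\sum|u_j|^2)$. Because $\sum|u_j|^2\le1$, we have $\mathbb E_{\mathbb Q}Z^r\le e^{r^2/2}$ for $r\ge1$. Hölder's inequality with $r=1/\delta$ gives, for every event $E$,

$$\mathbb P(E)\le e^{1/(2\delta)}\,\mathbb Q(E)^{1-\delta}.\tag{11}$$

*Two visits to the layer.* On $G$ we have $p_{j+1}=p_j+s_j\widetilde\xi_j$. Equation (6) gives

$$q_l=q_k+tp_k+\Xi+\widetilde O(N^{-1}),\qquad \Xi=\sum_{j=k}^{l-1}\varepsilon_j\sum_{i=k}^{j-1}s_i\widetilde\xi_i .$$

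The event $G\cap\{q_k,q_l\in S(2\lambda)\}$ is therefore contained in

$$E=G_k\cap\{q_k\in S(2\lambda)\}\cap\{q_k+tp_k+\Xi\in S(3\lambda)\}.$$

Under $\mathbb Q$, the vector $\Xi$ is independent of $\mathcal F_k$. By (8), the law of $(q_k,p_k)$ restricted to $G_k$ has a bounded density. Condition on $\Xi$ and apply (9), first in $p_k$ and then in $q_k$. This gives $\mathbb Q(E)=\widetilde O(\lambda^2/t)$. By (11),

$$\mathbb P\bigl(G,\ q_k,q_l\in S(2\lambda)\bigr)=\widetilde O\bigl(\lambda^{2-2\delta}(t_l-t_k)^{\delta-1}\bigr).\tag{12}$$

*Summation.* Since $\varepsilon_l\le2\varepsilon_{l-1}$,

$$\sum_{l>k}\varepsilon_l(t_l-t_k)^{\delta-1}\le2\int_0^Tt^{\delta-1}\,dt=O(1).$$

Divide the indices into $\widetilde O(1)$ consecutive groups, each of duration at most $1/B$. Expand the square of one group's contribution to $L$. The off-diagonal terms have total expectation $\widetilde O(\lambda^{2-2\delta})$ on $G$, by (12). The diagonal terms contribute $\widetilde O(\lambda\sum\varepsilon_k^2)=\widetilde O(\lambda^2)$, by (10). Cauchy–Schwarz over the groups finishes the proof. ∎

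### C.2 Zero friction

**Lemma 9.** *If $\gamma=0$, then $\mathbb E[L^2;G]=\widetilde O(\lambda^{3/2})$.*

*Proof.* It suffices to treat one of the finitely many polynomials $z=z_i^\alpha$. Put

$$x_k=z(q_k),\qquad v_k=\nabla z(q_k)\cdot p_k,\qquad r_k=\sqrt{\lambda+v_k^2},\qquad K_k=\frac{\lambda}{r_k^2}\mathbf 1\{|x_k|\le4r_k^2\}.$$

Work on $G$. Now $p_{k+1}=p_k^+$, so (6) gives a deterministic $1\le B=\widetilde O(1)$ such that, for all $k,l\le N$,

$$|v_k|\le B,\qquad |v_l-v_k|\le B|t_l-t_k|,\qquad |x_l-x_k-v_k(t_l-t_k)|\le B|t_l-t_k|^2 .$$

Call $k$ *occupied* if $|x_k|\le2\lambda$, and give index $k$ the weight $\varepsilon_k$. For an occupied $k$, let

$$I_k=\{l:|t_l-t_k|\le r_k/(8B)\}.$$

Since $\sqrt\lambda\le r_k\le2B$, equation (5) shows that $I_k$ has weight comparable to $r_k/B$. For $l\in I_k$ we have $|r_l-r_k|\le r_k/8$ and $|x_l|\le3r_k^2\le4r_l^2$. Hence

$$\sum_{l\in I_k}\varepsilon_lK_l\ge\frac{c\lambda}{Br_k}.\tag{13}$$

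We claim that the occupied indices in $I_k$ have weight $O(\lambda/r_k)$.

- If $|v_k|<r_k/2$, then $r_k^2<4\lambda/3$. The whole of $I_k$ has weight $O(r_k)=O(\lambda/r_k)$.
- If $|v_k|\ge r_k/2$, then any $l,l'\in I_k$ satisfy $|x_l-x_{l'}|\ge(\tfrac12-\tfrac18-\tfrac14)r_k|t_l-t_{l'}|$. The occupied indices have weight at most $32\lambda/r_k+\max_j\varepsilon_j=O(\lambda/r_k)$.

Choose a minimal family of intervals $I_k$ covering the occupied indices. No index belongs to three of them. By (13), the total occupied weight is at most $CB\sum_l\varepsilon_lK_l$. Its square is at most $C^2B^2T\sum_l\varepsilon_lK_l^2$.

Take the position coordinate supplied by (A2) and its momentum. With all other coordinates fixed, the map from this pair to $(x_l,v_l)$ is affine with a constant nonzero determinant. By (8), the law of $(x_l,v_l)$ restricted to $G$ has density $\widetilde O(1)$. Therefore

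$$\mathbb E[K_l^2;G]\le\widetilde O(1)\int_{\mathbb R}\frac{8\lambda^2}{\lambda+v^2}\,dv=\widetilde O(\lambda^{3/2}).$$

Summing over $l$ proves the lemma. ∎

## D Proofs of the upper bounds

**Proof of Theorem 2.** Lemmas 1 and 7 give

$$\mathcal D=\widetilde O\bigl(\lambda^4+\lambda^2\,\mathbb E[L^2;G]\bigr).$$

For $\gamma>0$, Lemma 8 gives $\mathcal D=\widetilde O(\lambda^{4-2\delta})=O(N^{-4+6\delta})$. The logarithms are absorbed because $(1-\delta)(4-2\delta)>4-6\delta$.

For $\gamma=0$, Lemma 9 gives $\mathcal D=\widetilde O(\lambda^{7/2})=O(N^{-7/2+4\delta})$.

In both cases, apply $1-A_d\le\sqrt{d\mathcal D}$. For a single block, (7) and (10) give

$$1-A_1\le\mathbb E\min(1,|\Delta|)=\widetilde O(\lambda^2)=O(N^{-2+3\delta}).\qquad∎$$

**Proof of Corollary 3.** Take $N=\lceil d^{1/4+\kappa}\rceil$ or $N=\lceil d^{2/7+\kappa}\rceil$, respectively. For sufficiently small fixed $\delta$, Theorem 2 gives $A_d\to1$. The number $M$ does not depend on $d$.

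For the jump size, let $T\le1$ and define $\beta_j$ as in Appendix C.1. This definition also makes sense for $\gamma=0$. Lemma 5 bounds $|\beta_j|/\varepsilon_j$ by a fixed polynomial in $|q_j|+|p_j|$. All moments of $\mu$ are finite, so (8) gives $\mathbb E|\beta_j|\le C\varepsilon_j$, with $C$ independent of $T$ and $N$.

On $G$ we have $p_k-p_1=\sum_{j<k}(\beta_j+s_j\xi_j)$, and $\sum_js_j^2\le2\gamma T$. By (6),

$$\mathbb E\bigl[|q_{N+1}-q_1-Tp_1|;\ G\bigr]\le CT^{3/2}+o(1).$$

Since $\mathbb P(|p_1|\ge1/2)>0.6$, Markov's inequality gives $\mathbb P(|q_{N+1}-q_1|\ge T/4)\ge1/2$ for $T\le T_0$ and large $N$. Once $A_d\ge3/4$, each block makes an accepted move of length at least $T/4$ with probability at least $1/4$. Sum over the blocks. ∎

## E Crossing cells and the lower bounds

**Proof of Proposition 4.** Put $h=T/N$. By Lemma 1, it suffices to bound $\mathbb E\min(1,\Delta^2)$ from below. Constants may depend on $T,\gamma,\psi$ and the splitting formula. Fix $U_0'(0)=1$, so that $|U_\tau'|\le1$ for every $\tau\ge0$.

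*An event of forward motion.* Without kicks, the momentum before step $k$ would be $e^{-\gamma(k-1)h}(p_1+W_k)$. Here $W_k$ is a martingale, independent of $p_1$, with variance at most $e^{2\gamma T}$. Kolmogorov's inequality gives $\max_k|W_k|\le2e^{\gamma T}$ with probability at least $3/4$.

The kicks change the momentum by a bounded total amount, and refreshments do not enlarge differences. Require also that $p_1$ lie in a fixed unit interval sufficiently far to the right. We obtain an event of probability at least $c>0$, depending only on $(p_1,\xi)$, on which every intermediate momentum lies in $[1,C]$ for every starting position and every width.

Fix $(p_1,\xi)$ in this event and regard $\Delta$ as a function of $q=q_1$. For large $N$, each full step advances by between $h/2$ and $Ch$. Every intermediate position is within $Ch$ of the start of its step. In particular, $q_{N+1}\ge T/4$ whenever $q\ge-T/4$. The density of $\pi$ is bounded below on $[-T/4,T/4]$.

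*Unresolved widths.* First let $\tau=0$ and $q\in I=[-T/4,0)$. Let $k$ be the first index with $q_k\ge0$. Except in a bounded number of steps around $k$, every kick is farther than $h$ from zero, with a sign determined by $k$. Thus $k$ and the signs of all kicks partition $I$ into at most $CN$ cells.

On one cell, all momenta are constant and every position equals $q$ plus a constant. Since $q<0<q_{N+1}$, equation (1) becomes

$$\Delta(q)=2q+\text{constant}.$$

It follows that $\operatorname{Leb}\{q\in I:|\Delta(q)|\le r\}\le CNr$.

Now let $0<\tau\le c_0h$, with $c_0\le1$. On each cell, only boundedly many kicks can come within $\tau$ of zero. The starts for which this happens have total length at most $CN\tau$. For all other starts, the smoothed and unsmoothed runs coincide.

Choose $c_0$ and $Nr$ to be sufficiently small constants. Then $|\Delta|\ge c/N$ on at least half of $I$. Hence

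$$\mathbb E\min(1,\Delta^2)\ge cN^{-2}\qquad(0\le\tau\le c_0h).\tag{14}$$

For (2)–(3) with zero widths, the forward-motion event is constructed in the same way. All drifts are positive, so the kick positions increase. Their signs give at most $MN+1$ cells, and (14) follows again.

*Resolved widths.* Let $c_0h\le\tau\le1$ and $|q|\le\min(\tau,T/4)$. Only the first $O(\tau/h)$ steps can contain a kick in $[-\tau,\tau]$. These kicks have total absolute weight $O(\tau)$. Inside the layer, $|U_\tau''|\le C/\tau$ and $|U_\tau'''|\le C/\tau^2$. Outside it, both derivatives vanish.

The Jacobian of a drift has norm at most $1+Ch$. The Jacobian of a kick has norm at most $1+Ch/\tau$ inside the layer and is the identity outside. Every product of consecutive Jacobians is therefore bounded. Differentiating the recursion twice in $q$ shows that all positions and momenta have first derivatives $O(1)$ and second derivatives $O(\tau\cdot\tau^{-2})=O(1/\tau)$.

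A kick with weight $bh$, incoming momentum $p$, and gradient $g$ changes the kinetic energy by $-bhpg+b^2h^2g^2/2$. The second derivative of this expression in $q$ is $O(h/\tau^2)$ inside the layer and $O(h/\tau)$ outside. The function $\Delta(q)+|q|$ is the sum of these changes and $q_{N+1}$. Its second derivative is thus $O(1/\tau)$.

Taylor's formula gives

$$\Delta(2r)+\Delta(-2r)-\Delta(r)-\Delta(-r)=-2r+O(r^2/\tau).$$

For a small constant $c_1$ and every $r\in[c_1\tau,2c_1\tau]$, one of the four values has modulus at least $r/4$. Hence $|\Delta|\ge c\tau$ on a set of starts of length at least $c\tau$. Consequently

$$\mathbb E\min(1,\Delta^2)\ge c\tau^3\ge c'N^{-3}\qquad(c_0h\le\tau\le1).$$

Together with (14) and Lemma 1, this proves both parts. ∎
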